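\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Tr{\operatorname{Tr}}
\def\LIM{\operatorname*{LIM}}
\def\>{\rangle} \def\<{\langle}
\def\E{\mathbb{E}} \def\D{\mathbb{D}}
\def\R{\mathsf{R}} \def\S{\mathsf{S}} \def\C{\mathsf{C}}
\def\T{\mathsf{T}} \def\U{\mathsf{U}}
\def\sld{\mathrm{SLD}} \def\bkm{\mathrm{BKM}}
\def\In{\mathrm{in}} \def\Out{\mathrm{out}} \def\Rel{\mathrm{rel}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Comparison of quantum statistical models:\\
the monotone metrics and the additive divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
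A quantum statistical model is more informative than another if it yields at
least the same optimal payoff in every statistical decision problem. Buscemi
proved that this happens exactly when a \emph{statistical morphism} maps the
first model to the second. In this paper we determine the metrics and the
additive divergences that respect this ordering, for faithful states on
finite-dimensional Hilbert spaces. The first result is a quantum version of
Chentsov's uniqueness theorem. The Riemannian metrics that contract under
channels form an infinite-dimensional family, but those that contract under
statistical morphisms are exactly the non-negative combinations of two metrics,
the Bures (SLD) metric and the Bogoliubov-Kubo-Mori metric. The second result
builds on the first and on a decomposition theorem of Haapasalo. A
finite-valued divergence, additive on tensor products, respects the ordering if
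and only if it is a non-negative combination of five quantities: the relative
entropy and the max-relative entropy, each in both directions, and minus the
logarithm of the fidelity. No continuity of the divergence is assumed. It
follows that $1/2$, $1$ and $\infty$ are the only positive R\'enyi orders with
such a quantum extension, and that a more informative model can have a smaller
Chernoff exponent.
\end{abstract}

\section{Introduction}

A number that claims to measure the information in a statistical model should
not prefer a model which is worse in every decision problem. In classical
statistics, Blackwell's theorem~\cite{blackwell} shows that this requirement is
the same as monotonicity under transition matrices, and its consequences are
well understood. By Chentsov's theorem~\cite{chentsov}, the Fisher information
is the only Riemannian metric that satisfies it. By a theorem of Mu, Pomatto,
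Strack and Tamuz~\cite{mpst}, the additive divergences that satisfy it are the
mixtures of R\'enyi divergences.

In quantum theory the requirement is usually replaced by monotonicity under
channels, i.e.\ completely positive trace-preserving maps. Uniqueness is then
lost. Morozova and Chentsov~\cite{mc} and Petz~\cite{petz,petzsudar} found that
there is a quantum Fisher information for every symmetric operator monotone
function. The additive divergences also form a very large
family~\cite{haapasalo,additive}.

However, channels do not describe the comparison of quantum models in decision
problems. Buscemi~\cite{buscemi} showed that this comparison is described by a
larger class of linear maps, the statistical morphisms, and
Matsumoto~\cite{matsumoto} showed that these need not even have positive
extensions. The original requirement is therefore stronger than monotonicity
under channels. To our knowledge, the quantities that satisfy it have not been
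determined.

Some of them are known. The symmetric logarithmic derivative (SLD) information
and the fidelity qualify, because they are attained by
measurements~\cite{bc,fc}. The relative entropy and its Hessian, the
Bogoliubov-Kubo-Mori (BKM) metric, qualify because of Frenkel's integral
formula~\cite{frenkel}. The closest earlier result is that of Gour~\cite{gour},
who singles out the relative entropy, under regularity and normalization
assumptions, by comparing pairs of states in binary guessing games assisted by
an auxiliary pair. In the quantum case, comparison by two-decision problems is
strictly weaker than comparison by all decision problems~\cite{jencova}, so
that it imposes more on a measure of information. Other characterizations of
the BKM metric use geometric assumptions, such as the duality of
connections~\cite{gs}. Monotonicity under positive maps does not give our
results either: it holds for all sandwiched R\'enyi divergences of order larger
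than one~\cite{mhr} (see also~\cite{vlw}).

The purpose of this paper is to show that the known examples are essentially
the only ones. We work with faithful states in finite dimension.
Theorem~\ref{thm:metric} states that the Riemannian metrics which respect the
information ordering are
\[
  a\,J_{\sld}+b\,J_{\bkm},\qquad a,b\ge0 .
\]
These are the two metrics that had already emerged from the large deviation
theory of quantum estimation~\cite{hayashi}. Theorem~\ref{thm:div} states that
the finite-valued additive divergences which respect the ordering are
\[
  c_1D(\rho\|\sigma)+c_2D(\sigma\|\rho)+c_3D_{\max}(\rho\|\sigma)
  +c_4D_{\max}(\sigma\|\rho)-c_5\log F(\rho,\sigma),\qquad c_i\ge0 .
\]
The quantum answer is thus more rigid than the classical one, in which a
continuum of R\'enyi orders is allowed.

The idea behind Theorem~\ref{thm:metric} is the following. A binary decision
problem with any number of decisions is described by a measure on the real
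line. A monotone metric is an average of optimal payoffs over such measures,
and is determined by the law of the barycentre of the measure on an interval.
Convexity forces this law to be concentrated, in a precise sense. The
discrimination of two almost orthogonal pure states forces it to be spread out.
Only mixtures of a point mass and of the uniform law meet both conditions.

The paper is organized as follows. Section~\ref{sec:cl} recalls the classical
theory, and Section~\ref{sec:q} gives the quantum definitions and the known
examples. In Section~\ref{sec:av} we represent a monotone metric as an average
over decision problems. The metrics are classified in Section~\ref{sec:metric}
and the additive divergences in Section~\ref{sec:div}. Section~\ref{sec:appl}
contains two applications and Section~\ref{sec:concl} some closing remarks. One
lemma is proved in Appendix~\ref{app}.

\section{Classical formulation}\label{sec:cl}

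Let $p,q$ be strictly positive probability vectors on a finite set. For
$\alpha\in\mathbb{R}$ put
\[
  Q_\alpha(p\|q):=\sum_ip_i^\alpha q_i^{1-\alpha},\qquad
  d_\alpha(p\|q):=\frac{\log Q_\alpha(p\|q)}{\alpha(\alpha-1)} .
\]
By continuity, $d_1(p\|q)$ is the Kullback-Leibler divergence, and
$d_\alpha(p\|q)=d_{1-\alpha}(q\|p)$ for all $\alpha$. For $\alpha>0$, the usual
R\'enyi divergence is $\alpha d_\alpha$. Every order gives the Fisher
information as its local form: if $\sum_ix_i=0$, then
\begin{equation}\label{eq:fisher}
  d_\alpha(q+\theta x\|q)=\frac{\theta^2}{2}\sum_i\frac{x_i^2}{q_i}+o(\theta^2).
\end{equation}

We need some elementary bounds. Let $\ell:=\max_i|\log(p_i/q_i)|$. The function
$\alpha\mapsto\log Q_\alpha$ vanishes at $0$ and $1$, and its second derivative
is the variance of a variable with values in $[-\ell,\ell]$. Hence
\begin{equation}\label{eq:hoeff}
  0\le d_\alpha\le\ell^2/2,\qquad Q_\alpha\le e^{|\alpha|\ell}
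  \qquad(\alpha\in\mathbb{R}).
\end{equation}
For $0<\alpha<1$ we have $Q_\alpha\ge\sum_i\min\{p_i,q_i\}$, while Jensen's
inequality gives $-\log Q_\alpha\le\min\{\alpha d_0,(1-\alpha)d_1\}$. Therefore
\begin{equation}\label{eq:inbound}
  d_\alpha\le\min\left\{\frac{-\log\sum_i\min\{p_i,q_i\}}{\alpha(1-\alpha)},\
  d_0+d_1\right\}\qquad(0<\alpha<1).
\end{equation}

\section{The formulation in quantum theory}\label{sec:q}

All Hilbert spaces are finite dimensional, and all measurements (POVMs) have
finitely many outcomes. It is convenient to treat pairs of states and tangent
vectors together.

\begin{definition}[Pairs]
A \emph{pair} $\S=(X,\sigma)$ consists of a self-adjoint matrix $X$ and a
positive definite matrix $\sigma$ of the same size. Its \emph{traces} are
$\Tr X$ and $\Tr\sigma$. It is a \emph{binary model} if $X$ and $\sigma$ are
both faithful states, and a \emph{tangent pair} if $\Tr X=0$ and $\Tr\sigma=1$.
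It is \emph{abelian} if $X$ and $\sigma$ commute. Direct sums, tensor products
and positive multiples are taken entry by entry. The one-dimensional pair
$(1,1)$ is denoted by $\mathbf{1}$.
\end{definition}

\begin{definition}[Information Ordering]\label{def:order}
We say that $\R$ is \emph{more informative} than $\S$, and write $\R\supset\S$,
if for every finite family of real numbers $(a_i,b_i)$ the optimal payoff
\begin{equation}\label{eq:payoff}
  \max_{(P^i)\ \mathrm{POVM}}\ \sum_i\Tr\left[P^i(a_iX+b_i\sigma)\right]
\end{equation}
is at least as large for $\R$ as for $\S$.
\end{definition}

For binary models this is the ordering of~\cite{buscemi}. It is shown there to
be equivalent to the existence of a statistical morphism from $\R$ to $\S$,
that is, a linear map which sends the states of $\R$ to those of $\S$ and whose
dual sends each POVM to a family with the same statistics on $\R$ as some POVM.
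In particular, the statistics of any measurement on $\S$ can be reproduced by a
measurement on $\R$. Every channel is a statistical morphism.

The relation $\R\supset\S$ is unchanged if, in both pairs, $X$ is replaced by
$aX+b\sigma$ with $a\ne0$, or if both pairs are multiplied by the same positive
number. So any comparison of pairs is a comparison of binary models, and also a
comparison of tangent pairs.

\begin{definition}[Statistical Monotonicity]
A real function $G$, defined on all binary models or on all tangent pairs, is
\emph{statistically monotone} if $\R\supset\S$ implies $G(\R)\ge G(\S)$. A
family of Riemannian metrics $g$ on the manifolds of faithful states, one for
each dimension, is statistically monotone if $(X,\sigma)\mapsto g_\sigma(X,X)$
is. A function $\D(\rho\|\sigma)$ on binary models is \emph{additive} if
$\D(\R\otimes\S)=\D(\R)+\D(\S)$.
\end{definition}

Call a function $k:(0,\infty)^2\to\mathbb{R}$ a \emph{kernel} if it is symmetric
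and homogeneous of degree $-1$. If $\sigma$ has eigenvalues $p_i$, we put, in an
eigenbasis of $\sigma$,
\[
  J_k(X,\sigma):=\sum_{i,j}k(p_i,p_j)\,|X_{ij}|^2 .
\]
The theorem of Morozova, Chentsov and Petz~\cite{mc,petz,petzsudar} implies
that every family of Riemannian metrics which contracts under channels equals
$J_k$ for some kernel with $k(1,1)>0$. The metrics $J_{\sld}$ and $J_{\bkm}$
correspond to
\[
  k_{\sld}(p,q)=\frac{2}{p+q},\qquad k_{\bkm}(p,q)=\frac{\log p-\log q}{p-q}.
\]
We also write $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$,
$D_{\max}(\rho\|\sigma)=\log\min\{t:\rho\le t\sigma\}$ and
$F(\rho,\sigma)=\Tr|\sqrt\rho\sqrt\sigma|$. A prime denotes the exchange of the
two states, as in $D'(\rho\|\sigma)=D(\sigma\|\rho)$. For the binary model
$(\sigma+\theta X,\sigma)$ one has the standard expansions
\begin{equation}\label{eq:hess}
  D,\,D'=\frac{\theta^2}{2}J_{\bkm}(X,\sigma)+o(\theta^2),\qquad
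  -\log F=\frac{\theta^2}{8}J_{\sld}(X,\sigma)+o(\theta^2).
\end{equation}
With $h(t):=\Tr(\rho-t\sigma)_+$, Frenkel's formula~\cite{frenkel,ht} reads
\begin{equation}\label{eq:frenkel}
  D=\int_0^\infty\bigl[h(t)-(1-t)_+\bigr]\frac{dt}{t},\qquad
  D'=\int_0^\infty\bigl[h(t)-(1-t)_+\bigr]\frac{dt}{t^2}.
\end{equation}

\begin{proposition}\label{prop:easy}
The additive functions $D$, $D'$, $D_{\max}$, $D'_{\max}$, $-\log F$ and the
metrics $J_{\sld}$, $J_{\bkm}$ are statistically monotone.
\end{proposition}

\begin{proof}
Each $h(t)$ is an optimal payoff, which settles $D$ and $D'$. The quantities
$D_{\max}$, $D'_{\max}$ and $-\log F$ are the maxima of their classical values
over measurements (see~\cite{fc} for $F$). The metrics follow
from~(\ref{eq:hess}).
\end{proof}

Let $\mathcal{M}$ be the set of finitely supported positive measures on
$\mathbb{R}$. For $\xi\in\mathcal{M}$ define
\begin{equation}\label{eq:V}
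  V_{\S}(\xi):=\max_{(P^o)\ \mathrm{POVM}}\int\sum_o
  \bigl(\Tr[P^o(X-t\sigma)]\bigr)_+\,\xi(dt).
\end{equation}

\begin{lemma}\label{lem:V}
$\R\supset\S$ if and only if $\R$ and $\S$ have the same traces and
$V_{\R}\ge V_{\S}$ on $\mathcal{M}$. Moreover,
$V_{\R\oplus\S}=V_{\R}+V_{\S}$ and $V_{\lambda\S}=\lambda V_{\S}$ for
$\lambda>0$.
\end{lemma}

\begin{proof}
Choosing the best decision after each outcome, we see that~(\ref{eq:payoff}) is
the maximum over POVMs of
$\sum_o\Tr[P^o\sigma]\,f(\Tr[P^oX]/\Tr[P^o\sigma])$, where
$f(x)=\max_i(a_ix+b_i)$. The functions $f$ of this form are exactly the sums of
an affine function and a function $\int(x-t)_+\xi(dt)$ with
$\xi\in\mathcal{M}$. The affine part contributes an arbitrary linear function
of the traces, and the other part contributes $V_{\S}(\xi)$. The last two
identities are clear from~(\ref{eq:payoff}).
\end{proof}

We shall use two classical majorants of a quantum pair. The first is
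Matsumoto's \emph{reverse test}~\cite{reverse}. Write
$\sigma^{-1/2}X\sigma^{-1/2}=\sum_ix_i|e_i\>\<e_i|$ and
$q_i=\<e_i|\sigma|e_i\>$. The channel that prepares
$\sigma^{1/2}|e_i\>\<e_i|\sigma^{1/2}/q_i$ on input $i$ maps the abelian pair
$((q_ix_i)_i,(q_i)_i)$ to $(X,\sigma)$. For a tangent pair, the abelian pair has
Fisher information $\Tr X\sigma^{-1}X$. For a binary model, it has the same
$D_{\max}$ and $D'_{\max}$. The second majorant is a finite version of the
classical pair that underlies the layer cake divergences~\cite{ht,lhc}.

\begin{lemma}\label{lem:cake}
For every binary model $\S$ and $\epsilon>0$ there is an abelian binary model
$\C\supset\S$ with the same $D_{\max}$, $D'_{\max}$ and trace distance as $\S$,
and with $D(\C)\le D(\S)+\epsilon$, $D'(\C)\le D'(\S)+\epsilon$.
\end{lemma}

\begin{proof}
Let $t_+=e^{D_{\max}(\S)}$ and $t_-=e^{-D'_{\max}(\S)}$. The convex function
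$h$ equals $(1-t)_+$ outside $(t_-,t_+)$ and exceeds it inside. Interpolate $h$
linearly on a grid of $[t_-,t_+]$ containing $t_-$, $1$ and $t_+$. The result
is $\tilde h(t)=\sum_iq_i(t_i-t)_+\ge h(t)$, where $q_i>0$ and
$\sum_iq_i=\sum_iq_it_i=1$. For $\C=((q_it_i)_i,(q_i)_i)$ we have
$V_{\S}(\xi)\le\int h\,d\xi\le\int\tilde h\,d\xi=V_{\C}(\xi)$. The trace
distance is $h(1)=\tilde h(1)$, and the extreme $t_i$ are $t_\pm$. The last two
claims follow from~(\ref{eq:frenkel}) when the grid is fine enough.
\end{proof}

\section{Monotone metrics as averages over decision problems}\label{sec:av}

Throughout this section and the next, $k$ is a kernel with $k(1,1)=1$ such that
$J=J_k$ is statistically monotone on tangent pairs. We have
$J(\R\oplus\S)=J(\R)+J(\S)$, $J(\lambda\S)=\lambda J(\S)$ and
\begin{equation}\label{eq:affine}
  J(aX+b\sigma,\sigma)=a^2J(X,\sigma)+2ab\Tr X+b^2\Tr\sigma .
\end{equation}
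Hence $J$ is monotone on all pairs. Since
$(X,\sigma)\oplus(X',\sigma')\supset(X+X',\sigma+\sigma')$, the function $J$ is
jointly convex. So $k$ is convex, and therefore continuous.

Let $\mathcal{F}$ be the vector space of the functions
$G:\mathcal{M}\to\mathbb{R}$ for which there are constants $C,K$ with
$|G(\xi)|\le C\,\xi([-K,K])$. For an invertible affine map $Tx=ax+b$, let
$T_*\xi$ be the image of $\xi$. The extension argument below is of the kind
used in~\cite{mpst}.

\begin{proposition}\label{prop:E}
There is a positive linear functional $\E$ on $\mathcal{F}$ such that:
\begin{enumerate}
\item $\E[V_{\R}-V_{\S}]=\frac12\bigl(J(\R)-J(\S)\bigr)$ whenever $\R$ and $\S$
  have the same traces;
\item $\E[\xi(I)]$ is the length of $I$, for every bounded interval or point
  $I$;
\item $\E[G\circ T_*]=|a|^{-1}\E[G]$ for all $G\in\mathcal{F}$ and all
  $Tx=ax+b$ with $a\ne0$.
\end{enumerate}
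\end{proposition}

\begin{proof}
By Lemma~\ref{lem:V}, the differences $V_{\R}-V_{\S}$ with equal traces form a
vector space $\mathcal{V}$, and the formula in item~1 defines a positive linear
functional $\Gamma$ on it. Indeed, if $V_{\R}-V_{\S}=V_{\R'}-V_{\S'}$, then
each of $\R\oplus\S'$ and $\R'\oplus\S$ is more informative than the other, so
they have the same $J$. If $-K\sigma\le X\le K\sigma$, the integrand
in~(\ref{eq:V}) differs from $(\Tr X-t\Tr\sigma)_+$ only on $[-K,K]$, and by a
bounded amount. Hence $\mathcal{V}\subset\mathcal{F}$.

Let $\chi$ be continuous, piecewise linear and compactly supported. Then
$\chi(t)=\sum_iw_i(x_i-t)_+$ with $\sum_iw_i=\sum_iw_ix_i=0$. Let $\R$ be the
direct sum of the one-dimensional pairs $(|w_i|x_i,|w_i|)$ with $w_i>0$, and
let $\S$ be that with $w_i<0$. Then $V_{\R}(\xi)-V_{\S}(\xi)=\int\chi\,d\xi$,
and the value of $\Gamma$ on this function is
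$\frac12\sum_iw_ix_i^2=\int\chi\,dt$. In particular, each element of
$\mathcal{F}$ is majorized by one of $\mathcal{V}$. By the Kantorovich
extension theorem~\cite{ab}, $\Gamma$ has positive extensions to $\mathcal{F}$.
All of them satisfy item~2, as one sees by squeezing an indicator function
between functions $\chi$. They form a convex set $\mathcal{K}$, compact for
pointwise convergence.

For $\S=(X,\sigma)$ let $\S^T=(aX+b\sigma,\sigma)$. Then $V_{\S^T}(T_*\xi)$ is
$|a|V_{\S}(\xi)$ plus a term that depends on $\S$ only through its traces.
Together with~(\ref{eq:affine}), this shows that $\Gamma$ satisfies item~3 on
$\mathcal{V}$. Thus $\E\mapsto|a|\,\E[\,\cdot\circ T_*]$ is an action of the
affine group on $\mathcal{K}$ by continuous affine maps. By the
Markov-Kakutani theorem~\cite{ab}, the translations have a non-empty compact
convex set of fixed points. The maps $x\mapsto ax$ commute with each other and
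preserve this set, so a second application gives a common fixed point.
\end{proof}

We never need $\E$ to be countably additive. For a bounded interval $I$ and a
continuous function $\varphi$, put
\[
  H_\varphi(I):=\xi(I)\,\varphi\left(\frac{1}{\xi(I)}\int_It\,\xi(dt)\right),
\]
which is read as $0$ if $\xi(I)=0$. From now on $c:=\xi([0,1])$, and $s$ denotes
the barycentre of $\xi$ on $[0,1]$ (say $s=1/2$ if $c=0$). By the Riesz
representation theorem, there is a probability measure $\nu$ on $[0,1]$ with
\[
  \<\varphi(s)\>:=\int\varphi\,d\nu=\E[c\,\varphi(s)] .
\]
By item~3, $\nu$ is symmetric under $s\mapsto1-s$, and
\begin{equation}\label{eq:H}
  \E\,H_\varphi([x_1,x_2])=(x_2-x_1)\,\bigl\<\varphi\bigl((1-s)x_1+sx_2\bigr)\bigr\>.
\end{equation}
If $\varphi$ is a polynomial, removing an endpoint $x$ changes $H_\varphi$ by
at most a constant times $\xi(\{x\})$. So~(\ref{eq:H}) then holds for half-open
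intervals too. We write $y:=2s-1$.

\begin{lemma}[Concentration]\label{lem:conc}
For even $n\ge0$ let
$\varepsilon_n:=\<y^n\>-\frac{n+3}{n+1}\<y^{n+2}\>$. Then $\varepsilon_0\ge0$,
and $0\le\varepsilon_n\le\varepsilon_2$ for all even $n\ge2$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a polynomial that is convex on $[-1,1]$, and let
$-1\le x_1<x_1'<x_2'<x_2\le1$. We claim that, for every $\xi$,
\[
  H_\varphi([x_1,x_2])+H_\varphi([x_1',x_2'])\le
  H_\varphi([x_1,x_2'])+H_\varphi([x_1',x_2]).
\]
Each side is the integral of $\varphi$ against a measure with at most two
atoms. The two measures have the same mass and the same first moment, and the
atoms on the left lie between those on the right. The claim follows by
convexity.

Apply $\E$ and let $x_1'\downarrow x_1=-1$ and $x_2'\uparrow x_2=1$. We find
that the mixed derivative $\partial_{x_1}\partial_{x_2}$ of~(\ref{eq:H}) is
non-negative at $(-1,1)$, that is,
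\[
  \bigl\<(1-y^2)\varphi''(y)-2y\varphi'(y)\bigr\>\ge0 .
\]
For $\varphi'(y)=y^{n+1}/(n+1)$ the left side is $\varepsilon_n$. For
$\varphi'(y)=y^3/3-y^{n+1}/(n+1)$ it is $\varepsilon_2-\varepsilon_n$.
\end{proof}

The next lemma shows that $\nu$ also determines the law of $s$ when $\xi$ is
weighted by its mass near an endpoint.

\begin{lemma}[Endpoint formula]\label{lem:end}
As $\gamma\downarrow0$,
\[
  \E\int_{[0,1]}(\gamma s^2-t)_+\,\xi(dt)\ge
  \frac{\gamma^2}{6}\<4s^3-5s^4\>-o(\gamma^2).
\]
\end{lemma}

\begin{proof}
Write $M(t):=\xi([0,t])$. We first show that
\begin{equation}\label{eq:small}
  \E\bigl[M(\delta)^2s/c\bigr]=o(\delta)\qquad(\delta\downarrow0),
\end{equation}
where fractions are read as $0$ when the numerator vanishes. For $L\ge1$ put
\[
  \Theta_L(\xi):=\frac{M(1)^2}{L}\int_{[0,L]}\frac{t\,\xi(dt)}{M(\max\{t,1\})^2}.
\]
We have $\sum_{j\ge0:\,2^j\ge t}t\,2^{-j}\le2$. If $M(1)>0$, a telescoping sum
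over the atoms gives $\int_{(1,\infty)}M(t)^{-2}\xi(dt)\le1/M(1)$. Hence
$\sum_{j\ge0}\Theta_{2^j}\le4M(1)$, and so $\sum_j\E\,\Theta_{2^j}\le4$. Since
$\Theta_L\le2\Theta_{2^j}$ for $2^{j-1}<L\le2^j$, it follows that
$\E\,\Theta_L\to0$ as $L\to\infty$. Finally, with $Tx=x/\delta$ we have
$M(\delta)^2s/c\le\Theta_{1/\delta}(T_*\xi)$, and the expectation of the right
side is $\delta\,\E\,\Theta_{1/\delta}$. This proves~(\ref{eq:small}).

Now let $\varphi$ be a polynomial. Let $c'$ and $s'$ be the mass and the
barycentre of $\xi$ on $(\delta,1]$, and let $s''$ be the barycentre on
$[0,\delta]$. Expanding $\varphi$ to first order at $s$, we get
\[
  H_\varphi([0,1])-H_\varphi((\delta,1])=M(\delta)\bigl[\varphi(s)-s\varphi'(s)\bigr]
  +O\bigl(\delta M(\delta)+c'(s'-s)^2\bigr),
\]
with a constant depending only on $\varphi$. Here
$c'(s'-s)=M(\delta)(s-s'')\le M(\delta)s$ and
$0\le s'-s=M(\delta)(s'-s'')/c\le M(\delta)/c$. (If $c'=0$ or $M(\delta)=0$,
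the term $c'(s'-s)^2$ is absent.) By~(\ref{eq:small}) the error has expectation
$o(\delta)$. Using~(\ref{eq:H}), we conclude that
\begin{equation}\label{eq:palm}
  \lim_{\delta\downarrow0}\delta^{-1}\,\E\bigl[M(\delta)\bigl(\varphi(s)-s\varphi'(s)\bigr)\bigr]
  =\bigl\<\varphi(s)-(1-s)\varphi'(s)\bigr\>.
\end{equation}
The functionals $\psi\mapsto\delta^{-1}\E[M(\delta)\psi(s)]$ are probability
measures on $[0,1]$. By~(\ref{eq:palm}) they converge on polynomials in $s^2$,
so they converge weakly to a probability measure $\Lambda$. The choice
$\varphi=s^4$ gives $\int s^4\,d\Lambda=\frac13\<4s^3-5s^4\>$.

Fix $N$, and let $\psi_j(s)$ be the length of $[j/N,(j+1)/N]\cap[0,s^2]$. Then
\[
  \int_{[0,1]}(\gamma s^2-t)_+\,\xi(dt)=\gamma\int_0^{s^2}M(\gamma v)\,dv
  \ge\gamma\sum_{j=1}^{N-1}M(\gamma j/N)\,\psi_j(s).
\]
The expectation of the right side, divided by $\gamma^2$, tends to
$\int\sum_j(j/N)\psi_j\,d\Lambda\ge\frac12\int s^4\,d\Lambda-1/N$. Let
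$N\to\infty$.
\end{proof}

\section{Chentsov's theorem for statistical morphisms}\label{sec:metric}

We can now state the first main result.

\begin{theorem}\label{thm:metric}
A family of Riemannian metrics on the faithful states of finite-dimensional
quantum systems is statistically monotone if and only if it equals
$aJ_{\sld}+bJ_{\bkm}$ for some $a,b\ge0$, not both zero. More generally, if $k$
is any kernel with $k(1,1)>0$ and $J_k$ is statistically monotone, then
$k=ak_{\sld}+bk_{\bkm}$ with $a,b\ge0$.
\end{theorem}

The proof uses one family of qubit pairs. Let $\psi_0,\psi_1$ be pure states
with $\Tr\psi_0\psi_1=\gamma<1$, let $p,q>0$, and put
\[
  \S_\gamma:=(q\psi_1,\ p\psi_0+q\psi_1),\qquad
  W_\gamma:=V_{\S_0}-V_{\S_\gamma}.
\]
Thus $W_\gamma(\xi)$ is the payoff lost because the two states are not
orthogonal. If a measurement has outcome distributions $P_0$ and $P_1$ on the
two states, then~(\ref{eq:V}) gives
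\begin{equation}\label{eq:W}
  W_\gamma(\xi)=\min_{\text{measurements}}\int_{[0,1]}\sum_o
  \min\bigl\{t\,pP_0(o),\,(1-t)\,qP_1(o)\bigr\}\,\xi(dt).
\end{equation}

Let us compute $\E\,W_\gamma$. Up to a unitary,
$\S_\gamma=(G^{1/2}\Pi G^{1/2},G)$, where $G$ is the Gram matrix with diagonal
entries $p,q$ and off-diagonal entries $\sqrt{pq\gamma}$, and
$\Pi=\operatorname{diag}(0,1)$. In an eigenbasis of $G$, with eigenvalues
$\lambda_\pm$,
\[
  J(\S_\gamma)=\sum_{i,j}k(\lambda_i,\lambda_j)\lambda_i\lambda_j|\Pi_{ij}|^2,
  \qquad J(\S_0)=q=\sum_{i,j}\lambda_i|\Pi_{ij}|^2 .
\]
Computing the Hilbert-Schmidt norm of $[G,\Pi]$ in the two bases gives
$(\lambda_+-\lambda_-)^2|\Pi_{+-}|^2=pq\gamma$. Hence, for $\gamma>0$,
\begin{equation}\label{eq:EW}
  \E\,W_\gamma=pq\gamma\;\frac{\lambda_++\lambda_--2\lambda_+\lambda_-k(\lambda_+,\lambda_-)}
  {2(\lambda_+-\lambda_-)^2}.
\end{equation}

For upper bounds on $W_\gamma$ we use the following measurements. Write
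$\sqrt\gamma=\sin\beta$, and let $\beta_0,\beta_1\ge0$ with
$\beta_0+\beta_1=\beta$. There is an orthonormal basis in which the two state
vectors are $(\cos\beta_0,\sin\beta_0)$ and $(\sin\beta_1,\cos\beta_1)$.
Measuring in this basis gives the error probabilities
\begin{equation}\label{eq:meas}
  e_0:=P_0(1)=\sin^2\beta_0,\qquad e_1:=P_1(0)=\sin^2\beta_1 .
\end{equation}
The first order in $\gamma$ identifies the kernel.

\begin{lemma}\label{lem:first}
For all $p,q>0$,
\begin{align}
  k(p,q)&=\left\<\frac{1}{sp+(1-s)q}\right\>,\label{eq:k}\\
  \E\,W_\gamma&=pq\gamma\left\<\frac{s(1-s)}{s\lambda_++(1-s)\lambda_-}\right\>.
  \label{eq:EW2}
\end{align}
\end{lemma}

\begin{proof}
Put $A=pcs$, $B=qc(1-s)$ and $w=AB/(A+B)$, with $w=0$ if $c=0$. Choose
$\beta_0=\beta B/(A+B)$ in~(\ref{eq:meas}). Then
$W_\gamma\le Ae_0+Be_1\le\beta^2w$.

For a lower bound, fix $0<\eta<1/2$ and let $\sqrt\gamma\le\eta^2$. Let
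$c',A',B',w'$ be the same quantities for the restriction of $\xi$ to
$[\eta,1-\eta]$. Given a measurement, let $\pi=pP_0+qP_1$. Call an outcome
\emph{low} if $qP_1/\pi<\eta$, \emph{high} if $qP_1/\pi>1-\eta$, and
\emph{middle} otherwise. The integral in~(\ref{eq:W}) is at least
\[
  A'P_0(\text{high})+B'P_1(\text{low})+\eta^2c'\,\pi(\text{middle}).
\]
Let $v$ be the sum of $\sqrt{P_0(o)P_1(o)}$ over the middle outcomes, so that
$\pi(\text{middle})\ge2\sqrt{pq}\,v$. Since the fidelity does not decrease
under measurements,
\[
  \sqrt\gamma\le\sqrt{P_0(\text{high})}+\sqrt{P_1(\text{low})}+v .
\]
By the Cauchy-Schwarz inequality, the integral is therefore at least
\[
  w'(\sqrt\gamma-v)_+^2+2\eta^2c'\sqrt{pq}\,v\ \ge\
  w'\gamma+2v\bigl(\eta^2c'\sqrt{pq}-w'\sqrt\gamma\bigr)\ \ge\ w'\gamma,
\]
where we used $w'\le c'\sqrt{pq}/4$. Also $w-w'\le(p+q)(c-c')$, and
$\E[c-c']=2\eta$. Letting first $\gamma$ and then $\eta$ tend to zero, we obtain
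\[
  \lim_{\gamma\downarrow0}\gamma^{-1}\E\,W_\gamma=\E\,w
  =pq\left\<\frac{s(1-s)}{sp+(1-s)q}\right\>.
\]
On the other hand, $\<s\>=1/2$ gives the identity
\[
  p+q-2pq\left\<\frac{1}{sp+(1-s)q}\right\>
  =2(p-q)^2\left\<\frac{s(1-s)}{sp+(1-s)q}\right\>.
\]
Since $k$ is continuous, comparison with the limit of~(\ref{eq:EW})
proves~(\ref{eq:k}) for $p\ne q$, and hence for all $p,q$. The same identity,
applied to $\lambda_\pm$, turns~(\ref{eq:EW}) into~(\ref{eq:EW2}).
\end{proof}

The second order in $\gamma$ gives an inequality opposite to that of
Lemma~\ref{lem:conc}.

\begin{lemma}[Spreading]\label{lem:second}
$3\<y^2\>\le5\<y^4\>$, that is, $\varepsilon_2\le0$.
\end{lemma}

\begin{proof}
Take $p=q=1$, so that $\lambda_\pm=1\pm\sqrt\gamma$, and write
$r:=s(1-s)=(1-y^2)/4$. By~(\ref{eq:EW2}) and the symmetry of $\nu$,
\begin{equation}\label{eq:exact}
  \E\,W_\gamma=\gamma\left\<\frac{r}{1+y\sqrt\gamma}\right\>
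  =\gamma\<r\>+\gamma^2\<ry^2\>+O(\gamma^3).
\end{equation}
Now use~(\ref{eq:meas}) with $\beta_0=(1-s)\beta$ and $\beta_1=s\beta$.
By~(\ref{eq:W}),
\begin{align*}
  W_\gamma\le c\bigl[se_0+(1-s)e_1\bigr]
  &-\int_{[0,1]}\bigl((1-t)e_1-t(1-e_0)\bigr)_+\xi(dt)\\
  &-\int_{[0,1]}\bigl(te_0-(1-t)(1-e_1)\bigr)_+\xi(dt).
\end{align*}
From $\beta^2=\gamma+\gamma^2/3+O(\gamma^3)$ and $s^3+(1-s)^3=1-3r$ we get,
uniformly in $s$,
\[
  se_0+(1-s)e_1=r\beta^2-\tfrac13r(1-3r)\beta^4+O(\beta^6)
  =r\gamma+r^2\gamma^2+O(\gamma^3).
\]
Since $e_1=\gamma s^2+O(\gamma^2)$ and $e_0=O(\gamma)$, the first integral is at
least $\int_{[0,1]}(\gamma s^2-t)_+\xi(dt)-O(\gamma^2)\,\xi([0,\gamma])$. The
last term has expectation $O(\gamma^3)$. The second integral is the image of
the first under the reflection $t\mapsto1-t$, so it has the same expectation.
Lemma~\ref{lem:end} now gives
\[
  \E\,W_\gamma\le\gamma\<r\>+\gamma^2\Bigl(\<r^2\>-\tfrac13\<4s^3-5s^4\>\Bigr)+o(\gamma^2).
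\]
The odd moments of $y$ vanish, so
\[
  \<r^2\>=\tfrac1{16}\<1-2y^2+y^4\>,\qquad
  \tfrac13\<4s^3-5s^4\>=\tfrac1{16}\<1-2y^2-\tfrac53y^4\>.
\]
Their difference is $\<y^4\>/6$. Comparison with~(\ref{eq:exact}) yields
$\<y^2-y^4\>/4\le\<y^4\>/6$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
The metrics $aJ_{\sld}+bJ_{\bkm}$ are statistically monotone by
Proposition~\ref{prop:easy}. Conversely, a statistically monotone metric
contracts under channels, so it has the form $J_k$. It is thus enough to prove
the last statement, and we may assume $k(1,1)=1$.

By Lemmas~\ref{lem:conc} and~\ref{lem:second}, $\varepsilon_n=0$ for all even
$n\ge2$. Hence $(n+1)\<y^n\>$ has the same value $b\ge0$ for all such $n$, and
$\varepsilon_0\ge0$ says that $b\le1$. So $\nu$ has the same moments as the
mixture of the point mass at $1/2$, with weight $1-b$, and of the uniform law
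on $[0,1]$, with weight $b$. The two measures are therefore equal,
and~(\ref{eq:k}) gives $k=(1-b)k_{\sld}+bk_{\bkm}$.
\end{proof}

\begin{remark}
The two extreme cases have a simple meaning. The SLD metric corresponds to
taking for $\xi$ the Lebesgue measure, i.e.\ to estimation with quadratic loss.
The BKM metric corresponds to a single atom at a uniformly distributed
position, i.e.\ to a test with a random threshold. The proof only compares
direct sums of pairs of size at most two, so every other kernel already fails
on such pairs.
\end{remark}

\section{The additive divergences}\label{sec:div}

\begin{theorem}\label{thm:div}
A real-valued function $\D$ on pairs of faithful finite-dimensional states is
additive and statistically monotone if and only if
\[
  \D=c_1D+c_2D'+c_3D_{\max}+c_4D'_{\max}-c_5\log F
\]
for some constants $c_1,\dots,c_5\ge0$.
\end{theorem}

One direction is Proposition~\ref{prop:easy}. For the other, we start from a
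result about channels. Fix the abelian model
$\U:=\bigl((\frac23,\frac13),(\frac13,\frac23)\bigr)$, for which
$Q_\alpha(\U)=(2^\alpha+2^{1-\alpha})/3\ge2^{|\alpha|}/3$. The following is
Haapasalo's barycentric decomposition~\cite[Theorem~7 and
Section~4.1]{haapasalo}, which rests on Fritz's
Vergleichsstellensatz~\cite{fritz}. The values of its components on abelian
models are identified in~\cite[Section~3.1]{ffht}.

\begin{proposition}[\cite{haapasalo,ffht}]\label{prop:bary}
Let $\D$ be a real function on binary models which is additive and does not
increase under channels. Then $\D$ is the integral, against a finite positive
Borel measure on a compact space, of functions $\Delta$ with the same two
properties, normalized by $\Delta(\U)=1$ and depending continuously on the
integration variable. After multiplication by a positive number, each $\Delta$
is of one of the following types.
\begin{enumerate}
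\item On abelian models, $\Delta$ equals $D_{\max}$, or it equals $D'_{\max}$.
\item On abelian models $\Delta=d_\alpha$ for some $\alpha\in\mathbb{R}$, and,
  with $\tau=\alpha(\alpha-1)$,
  \begin{equation}\label{eq:mean}
    \Delta\bigl(\tfrac12\R\oplus\tfrac12\S\bigr)=\frac1\tau\log
    \frac{e^{\tau\Delta(\R)}+e^{\tau\Delta(\S)}}{2}
  \end{equation}
  for all binary models $\R,\S$. For $\tau=0$ the right side is read as the
  arithmetic mean.
\end{enumerate}
\end{proposition}

Let $\D$ be additive and statistically monotone. A component of the first type
equals $D_{\max}$ or $D'_{\max}$ on all binary models: a measurement gives one
inequality and the reverse test gives the other (see also~\cite{gt}). Absorbing
the positive factors in the measure, we can write
\begin{equation}\label{eq:dec}
  \D=c_3D_{\max}+c_4D'_{\max}+\int_\Omega\Delta_\omega\,\mu(d\omega),
\end{equation}
where $\Delta_\omega$ is of the second type, with order $\alpha=\alpha(\omega)$.
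We have $\int d_\alpha(\U)\,d\mu<\infty$, and $(1+|\alpha|)\,d_\alpha(\U)$ is
bounded below by a positive constant. So $(1+|\alpha|)^{-1}$ is
$\mu$-integrable, and the equivalent measure
\[
  \tilde\mu:=\frac{\mu}{1+Q_\alpha(\U)}
\]
is finite. We split $\Omega$ into the sets $\Out$, $\Rel$ and $\In$, on which
$\alpha\notin[0,1]$, $\alpha\in\{0,1\}$ and $0<\alpha<1$, respectively. The
last two have finite $\mu$-measure, and $\tilde\mu=\mu/2$ on $\Rel$.

The components $\Delta_\omega$ are not known to be statistically monotone, but
they obey some general bounds. By the reverse test, the bounds~(\ref{eq:hoeff})
extend to
\begin{equation}\label{eq:dom}
  0\le\Delta_\omega\le\ell^2/2,\qquad
  e^{\tau\Delta_\omega}\le e^{|\alpha|\ell},\qquad
  \ell:=\max\{D_{\max},D'_{\max}\}.
\end{equation}
(The second bound is trivial when $\tau\le0$.) For $\alpha\ge1$, the pinching
of $n$ copies is a channel to an abelian model which attains, per copy and in
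the limit, the relative entropy or the sandwiched R\'enyi
divergence~\cite{hp,mo}. By additivity,
\begin{equation}\label{eq:lower}
  \Delta_\omega\ge D\quad(\alpha=1),\qquad
  \Delta_\omega\ge\frac1\tau\log\Tr\Bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,
  \sigma^{\frac{1-\alpha}{2\alpha}}\Bigr)^\alpha\quad(\alpha>1).
\end{equation}
For $\alpha\le0$ the same holds with $1-\alpha$ in place of $\alpha$ and with
the states exchanged.

Since no smoothness is assumed, we take Hessians with a generalized limit. Let
$\LIM$ be a linear functional on the functions of $\theta>0$ that are bounded
near $0$, which lies between the lower and the upper limit at $0$ and is
invariant under dilations of $\theta$. It exists by the Markov-Kakutani
theorem. For a Borel set $E\subset\Omega$ and a tangent pair $(X,\sigma)$, put
\[
  \D_E:=\int_E\Delta_\omega\,d\tilde\mu,\qquad
  J_E(X,\sigma):=\LIM_{\theta\downarrow0}\,\frac{2}{\theta^2}\,
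  \D_E(\sigma+\theta X\|\sigma).
\]
This is well defined by~(\ref{eq:dom}). The following lemma is proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:riem}
The value $J_E(X,\sigma)$ does not change if, inside the generalized limit, $X$
is replaced by $X+Z_\theta$, where $Z_\theta\to0$ is self-adjoint and
traceless. Moreover, $J_E=J_k$ for a kernel with $k(1,1)=\tilde\mu(E)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
We may assume $\mu\ne0$. The proof has five steps.

\emph{Step 1: $J_\Omega=aJ_{\sld}+bJ_{\bkm}$ with $a,b\ge0$.} By
Lemma~\ref{lem:V}, the function
\[
  G(\S):=\D\bigl(\tfrac12\U\oplus\tfrac12\S\bigr)
  -\D\bigl(\tfrac12\U\oplus\tfrac12\mathbf{1}\bigr)
\]
is statistically monotone. If $\ell(\S)\le\frac12\log2$, the first two terms
of~(\ref{eq:dec}) cancel in $G$, and~(\ref{eq:mean}) gives
\[
  G(\S)=\int_\Omega\mu(d\omega)\int_0^{\Delta_\omega(\S)}
  \frac{e^{\tau z}}{Q_\alpha(\U)+e^{\tau z}}\,dz .
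\]
By~(\ref{eq:dom}), the inner integrand is at most $3\cdot2^{-|\alpha|/2}$,
which is $\mu$-integrable. For $\S=(\sigma+\theta X,\sigma)$ we have
$\Delta_\omega(\S)=O(\theta^2)$ uniformly in $\omega$. Dominated convergence
gives $G(\S)=\D_\Omega(\S)+o(\theta^2)$. Hence $J_\Omega$ is statistically
monotone, and the claim follows from Lemma~\ref{lem:riem} and
Theorem~\ref{thm:metric}.

\emph{Step 2: $\mu(\Out)=0$.} Consider the tangent pairs
\begin{equation}\label{eq:test}
  X=|0\>\<1|+|1\>\<0|,\qquad\sigma=\operatorname{diag}(1-q,q),\qquad q\downarrow0 .
\end{equation}
On them $J_{\sld}=4$ and $J_{\bkm}\sim2\log(1/q)$. For $\alpha>1$, the lower
bound in~(\ref{eq:lower}) is $\frac{\theta^2}{2}J_{k_\alpha}+o(\theta^2)$,
where~\cite{tf}
\[
  k_\alpha(p,q)=\frac{q^{1/\alpha-1}-p^{1/\alpha-1}}{(\alpha-1)(p^{1/\alpha}-q^{1/\alpha})}.
\]
For $\alpha<0$ the same holds with $k_{1-\alpha}$, because exchanging the
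states does not affect the second-order term. On~(\ref{eq:test}) each of these
metrics grows like a power of $1/q$. If $\tilde\mu(\Out)>0$, Fatou's lemma,
used first in $\theta$ and then in $q$, gives $J_\Omega/\log(1/q)\to\infty$.
This contradicts Step~1.

\emph{Step 3: the orders $0$ and $1$.} Let $\mu_0$ and $\mu_1$ be the
$\mu$-measures of the sets $\{\alpha=0\}$ and $\{\alpha=1\}$. Let $\T$ be a
binary model with trace distance $\delta(\T)$, and compare it with the models
$\C\supset\T$ of Lemma~\ref{lem:cake}. The terms $D_{\max}$ and $D'_{\max}$
cancel in the inequality $\D(\T)\le\D(\C)$. Using~(\ref{eq:inbound}) and letting
$\epsilon\to0$, we obtain
\begin{multline}\label{eq:upper}
  \int_{\Rel\cup\In}\Delta_\omega(\T)\,d\mu\le\mu_1D(\T)+\mu_0D'(\T)\\
  +\int_{\In}\min\left\{\frac{-\log(1-\delta(\T))}{\alpha(1-\alpha)},\
  D(\T)+D'(\T)\right\}d\mu .
\end{multline}
Take $\T=\frac12\mathbf{1}\oplus\frac12\S^{\otimes n}$. Then
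$\delta(\T)\le1/2$, so the last integral is $o(n)$ by dominated convergence. On
$\Rel$ we have $\Delta_\omega(\T)=\frac n2\Delta_\omega(\S)$, and the same
identity holds for $D$ and $D'$. Dividing by $n/2$ and
using~(\ref{eq:lower}) for the opposite inequality, we find
\begin{equation}\label{eq:rel}
  \int_{\Rel}\Delta_\omega\,d\mu=\mu_1D+\mu_0D' .
\end{equation}

Next take $\T=\S^{\otimes n}$ in~(\ref{eq:upper}). The Fuchs-van de Graaf
inequality gives $1-\delta(\T)\ge F(\S)^{2n}/2$. Subtracting~(\ref{eq:rel}),
dividing by $n$ and letting $n\to\infty$, we get
\[
  \D_{\In}\le\int_{\In}\Delta_\omega\,d\mu\le
  \int_{\In}\min\left\{\frac{-2\log F}{\alpha(1-\alpha)},\ D+D'\right\}d\mu .
\]
By~(\ref{eq:hess}), it follows that
\[
  0\le J_{\In}\le\int_{\In}\min\left\{\frac{J_{\sld}}{2\alpha(1-\alpha)},\
  2J_{\bkm}\right\}d\mu .
\]
So $J_{\In}/J_{\bkm}\to0$ on the pairs~(\ref{eq:test}). On the other hand,
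(\ref{eq:rel}) and Steps~1 and~2 give
$J_{\In}=aJ_{\sld}+(b-\tilde\mu(\Rel))J_{\bkm}$. The second coefficient must
vanish, and Lemma~\ref{lem:riem} identifies the first:
\begin{equation}\label{eq:Jin}
  J_{\In}=aJ_{\sld},\qquad a=\tilde\mu(\In).
\end{equation}

\emph{Step 4: $\D_{\In}\le-4a\log F$.} We prepare an arbitrary model from many
copies of a weakly informative qubit model, using the spin decomposition
familiar from local asymptotic normality~\cite{gk}.

Let $\S$ be a binary model with distinct states. For small $\eta>0$, it is the
image of a binary model $\S_\eta$ under the depolarizing channel with noise
$\eta$. Let $f:=F(\S_\eta)\in(0,1)$. By Uhlmann's theorem, $\S_\eta$ is the
image under a channel of two pure qubit states $\pi_0,\pi_1$ with fidelity $f$.
Hence $\S$ is their image under a channel $\mathcal{E}$ with positive definite
Choi matrix. If two qubit states $\pi_0',\pi_1'$ are close to $\pi_0,\pi_1$,
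choose uniformly bounded self-adjoint $Y_i$ with $\Tr Y_i\pi_j'=\delta_{ij}$,
and put $\mathcal{L}(Z)=Z+\sum_i\Tr[Y_iZ](\pi_i-\pi_i')$. This map preserves
traces and self-adjointness, and is close to the identity. So
$\mathcal{E}\circ\mathcal{L}$ is a channel, and it maps $(\pi_0',\pi_1')$
exactly to $\S$.

Let $\sigma=\operatorname{diag}(1-q,q)$ with $q$ small, and let
$\sigma_\theta$ be its image under the rotation of $\mathbb{C}^2$ by the angle
$\theta$. Put $v=-2\log f/(1-3q)$ and $n=\lceil v/\theta^2\rceil$. On $n$
copies, measure the total spin $j$ and discard the multiplicity space. The law
of $j$ is the same for $\sigma$ and $\sigma_\theta$. For $\sigma$, the total
spin is at least the spin along the diagonal axis, so the law of large numbers
gives $2j\ge(1-3q)n$ with probability tending to one as $\theta\to0$.

Given $j$, the eigenvalues of each conditional state form a geometric
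progression with ratio $q/(1-q)$. So the two states are within trace distance
$q/(1-q)$ of their leading eigenvectors. If $2j\ge(1-3q)n$, these vectors have
overlap $(\cos\theta)^{2j}\le e^{-j\theta^2}\le f$, and a channel maps them to
$\pi_0,\pi_1$. Thus a channel maps $(\sigma_\theta,\sigma)^{\otimes n}$ to
within $q/(1-q)+o(1)$ of $(\pi_0,\pi_1)$. For all small $q$, and then all small
$\theta$, a channel maps it exactly to $\S$. Therefore
$\D_{\In}(\S)\le n\,\D_{\In}(\sigma_\theta\|\sigma)$.

The curve $\sigma_\theta$ has SLD information $4(1-2q)^2\le4$. Applying $\LIM$,
Lemma~\ref{lem:riem} and~(\ref{eq:Jin}), we get $\D_{\In}(\S)\le2av$. The claim
follows by letting $q\to0$ and then $\eta\to0$.

\emph{Step 5: conclusion.} Apply Step~4 to the abelian model
$\bigl((\frac12-\epsilon,\frac12,\epsilon),(\epsilon,\frac12,\frac12-\epsilon)\bigr)$.
As $\epsilon\to0$, we have $F\to1/2$ and $Q_\alpha\to1/2$ for $0<\alpha<1$. By
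Fatou's lemma,
\[
  \int_{\In}\frac{d\tilde\mu}{\alpha(1-\alpha)}\le4\,\tilde\mu(\In).
\]
Hence $\alpha=1/2$ almost everywhere on $\In$. For this order, a measurement
that attains the fidelity gives $\Delta_\omega\ge-4\log F$. By Step~4, for each
$\S$ equality holds for almost every $\omega\in\In$. So
$\int_{\In}\Delta_\omega\,d\mu=-4\mu(\In)\log F$. Together with~(\ref{eq:dec}),
Step~2 and~(\ref{eq:rel}), this proves the theorem.
\end{proof}

\section{R\'enyi divergences and error exponents}\label{sec:appl}

\begin{corollary}\label{cor:renyi}
The classical R\'enyi divergence of order $\alpha\in(0,\infty]$ has a
real-valued, additive and statistically monotone extension to pairs of faithful
states if and only if $\alpha\in\{1/2,1,\infty\}$. The extension is then unique,
and equals $-2\log F$, $D$ and $D_{\max}$, respectively.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:div}, it suffices to check that $D_{\max}$, $D'_{\max}$ and
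the $d_\alpha$ are linearly independent on abelian models. Take the model
$((\epsilon x,1-\epsilon x),(\epsilon,1-\epsilon))$ and let $\epsilon\to0$. Then
$D_{\max}\to(\log x)_+$, $D'_{\max}\to(-\log x)_+$ and
$d_\alpha/\epsilon\to\phi_\alpha(x)$, where $\phi_\alpha''(x)=x^{\alpha-2}$. The
independence follows.
\end{proof}

The minimum error probability for discriminating $\rho^{\otimes n}$ from
$\sigma^{\otimes n}$ decays exponentially, with the Chernoff
exponent~\cite{acm,ns}
\[
  C(\rho,\sigma)=-\min_{0\le\alpha\le1}\log\Tr\rho^\alpha\sigma^{1-\alpha}.
\]
Classically, a more informative model never has a smaller exponent.

\begin{corollary}\label{cor:chernoff}
The Wigner-Yanase metric is not statistically monotone. There are binary models
$\R\supset\S$ with $C(\R)<C(\S)$.
\end{corollary}

\begin{proof}
The Wigner-Yanase kernel is $k(p,q)=4/(\sqrt p+\sqrt q)^2$. It satisfies
$k(1,1)=1$, and $k(1,q)\to4$ as $q\to0$. For a combination
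$(1-b)k_{\sld}+bk_{\bkm}$ with $0\le b\le1$, this limit is $2$ or $\infty$. By
Theorem~\ref{thm:metric}, there are tangent pairs
$(X,\sigma)\supset(X',\sigma')$ with $J_k(X,\sigma)<J_k(X',\sigma')$. Since
$C(\sigma+\theta X,\sigma)=\frac{\theta^2}{8}J_k(X,\sigma)+o(\theta^2)$
\cite{acm}, the corresponding binary models have the required property for
small $\theta$.
\end{proof}

Thus $\R$ is at least as good as $\S$ in every decision problem based on one
copy, and yet its error probability on many copies is exponentially larger.

\section{Conclusions}\label{sec:concl}

We have determined the Riemannian metrics and the finite-valued additive
divergences that respect the decision-theoretic comparison of quantum
statistical models, for faithful states in finite dimension. The metrics are
generated by the SLD and the BKM informations. The divergences are generated by
the relative entropies, the max-relative entropies and the log-fidelity. Any
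other metric or additive divergence that contracts under channels assigns, for
some pair of models, a strictly larger value to the less informative one.

Two limitations should be noted. The argument is by duality, so it does not
exhibit these pairs of models explicitly. We have also not treated states with
different supports, where a divergence can be infinite and further quantities
may appear.

\appendix

\section{Proof of Lemma~\ref{lem:riem}}\label{app}

Write $J=J_E$, $\kappa=\tilde\mu(E)$ and
$\Delta(Z)=\D_E(\sigma+Z\|\sigma)$. By construction, $J$ does not increase
under channels, and $J(\lambda X,\sigma)=\lambda^2J(X,\sigma)$ for $\lambda>0$.
By~(\ref{eq:fisher}), (\ref{eq:dom}) and dominated convergence, $J$ equals
$\kappa$ times the Fisher information on abelian tangent pairs. The reverse
test then gives $J(X,\sigma)\le\kappa\Tr X\sigma^{-1}X$.

Given two systems, consider the channel that keeps the first with probability
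$\lambda$ and the second with probability $1-\lambda$. By additivity,
\begin{equation}\label{eq:mix}
  \Delta\bigl(\lambda Z+(1-\lambda)Z'\bigr)\le\Delta(Z)+\Delta(Z').
\end{equation}
By~(\ref{eq:dom}), $\Delta(\theta Z_\theta)=o(\theta^2)$ whenever
$Z_\theta\to0$. So~(\ref{eq:mix}) gives
\[
  \Delta(\theta\lambda X)-o(\theta^2)\le\Delta\bigl(\theta(X+Z_\theta)\bigr)
  \le\Delta(\theta X/\lambda)+o(\theta^2).
\]
Applying $\LIM$ and letting $\lambda\uparrow1$ proves the first statement. In
particular, $J$ is additive:
\[
  J(X\otimes\sigma'+\sigma\otimes X',\sigma\otimes\sigma')=J(X,\sigma)+J(X',\sigma').
\]

For self-adjoint $Y$ with $\Tr\sigma Y=0$, put
$j(Y,\sigma):=J(\sigma^{1/2}Y\sigma^{1/2},\sigma)$. For any matrix $Y$, put
$\|Y\|_\sigma^2:=\Tr\sigma Y^\dagger Y$. From~(\ref{eq:mix}) we also get the
dimension-independent estimate
\begin{equation}\label{eq:cont}
  j(Y+Z,\sigma)\le\lambda^{-2}j(Y,\sigma)+\kappa(1-\lambda)^{-2}\|Z\|_\sigma^2
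  \qquad(0<\lambda<1).
\end{equation}

Let $|1\>,|2\>$ be two vectors of an eigenbasis of $\sigma$, with eigenvalues
$p_1>p_2$. We move the corresponding matrix element of $Y$ to an auxiliary
qubit, by an approximate beam splitter of the kind that arises in the quantum
central limit~\cite{gk}. Let
$\sigma_0=\operatorname{diag}(p_1,p_2)/(p_1+p_2)$ and
$\varsigma=\sigma\otimes\sigma_0$, and write $m(Z)=\Tr\varsigma Z$. Let $A$ and
$B$ be positive multiples of $|1\>\<2|\otimes I$ and $I\otimes|1\>\<2|$,
normalized by $m([A,A^\dagger])=m([B,B^\dagger])=1$. On $n$ copies define
\[
  \Phi_n(Z):=n^{-1/2}\sum_{i=1}^n\bigl(Z_i-m(Z)\bigr),\qquad
  K_n:=\Phi_n(A^\dagger)\Phi_n(B)-\Phi_n(B^\dagger)\Phi_n(A),
\]
where $Z_i$ acts on the $i$-th copy. Additivity and homogeneity give
$j(\Phi_n(Y),\varsigma^{\otimes n})=j(Y,\varsigma)$. Conjugation by $\varsigma$
multiplies both $A$ and $B$ by $p_1/p_2$. Hence the anti-self-adjoint operator
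$K_n$ commutes with $\varsigma^{\otimes n}$, and conjugation by $e^{tK_n}$
preserves both $j(\,\cdot\,,\varsigma^{\otimes n})$ and
$\|\cdot\|_{\varsigma^{\otimes n}}$.

We have $[\Phi_n(Z),\Phi_n(Y)]=m([Z,Y])+n^{-1/2}\Phi_n([Z,Y])$. A product of two
operators $\Phi_n$ has $\|\cdot\|_{\varsigma^{\otimes n}}$-norm bounded
uniformly in $n$, because only $O(n^2)$ terms contribute to a fourth moment.
Therefore
\[
  [K_n,\Phi_n(Y)]=\Phi_n(\mathcal{N}Y)+O(n^{-1/2})
\]
in this norm, uniformly for bounded $Y$, where
\[
  \mathcal{N}Y:=m([B,Y])A^\dagger+m([A^\dagger,Y])B-m([A,Y])B^\dagger-m([B^\dagger,Y])A .
\]
The map $\mathcal{N}$ preserves self-adjointness. Integrating the derivative of
$e^{-tK_n}\Phi_n(e^{t\mathcal{N}}Y)e^{tK_n}$, we obtain
\[
  e^{tK_n}\Phi_n(Y)e^{-tK_n}=\Phi_n(e^{t\mathcal{N}}Y)+O(n^{-1/2}).
\]
Use~(\ref{eq:cont}) in both directions, and let $n\to\infty$ and then
$\lambda\uparrow1$. This gives
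$j(e^{t\mathcal{N}}Y,\varsigma)=j(Y,\varsigma)$.

Now let $Y=\sigma^{-1/2}X\sigma^{-1/2}$, and write
$Y\otimes I=Y'\otimes I+zA+\bar zA^\dagger$ with $Y'_{12}=Y'_{21}=0$. Then
$|z|^2=(p_1-p_2)|X_{12}|^2/(p_1p_2)$. One checks that $\mathcal{N}A=-B$,
$\mathcal{N}B=A$ and $\mathcal{N}(Y'\otimes I)=0$. Taking $t=-\pi/2$ and using
additivity, we get
\[
  j(Y,\sigma)=j(Y',\sigma)+j(zB+\bar zB^\dagger,\sigma_0),
\]
where $B$ is now regarded as an operator on the qubit. By homogeneity and by
invariance under diagonal unitaries, the last term is $|z|^2$ times a function
of $p_1/p_2$ alone. It can thus be written as $2k(p_1,p_2)|X_{12}|^2$, with $k$
homogeneous of degree $-1$ and independent of $\sigma$ and $X$.

In this way we remove, one at a time, all matrix elements between different
eigenvalues. What remains commutes with $\sigma$, and contributes $\kappa$
times its Fisher information. Extending $k$ by symmetry and by
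$k(p,p)=\kappa/p$, we conclude that $J=J_k$.\qed

\end{document}
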